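# The impact of short cascades and passive viewers on the approximability of influence maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forwarding cascades in online social networks are typically short, and most users who view content do not pass it on. We ask whether this makes influence maximization easier to approximate than the classical ratio $1-1/e$ suggests. We answer the question for directed networks in which seeds are chosen among influencers without incoming arcs, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Suppose that every node triggers at most $\lambda$ forwards in expectation, viewing probabilities are at most $p$, and forwarding probabilities are at most $\varepsilon$. As $\varepsilon\to0$, the best polynomial-time ratio tends to $(1-e^{-q})/q$, where $q$ is the largest root of $1-q=(1-h)e^{-\lambda q}$. Here $h=p$ for the organic reach and the patronage (with polynomially bounded resistances), and $h=0$ for the numbers of impressions and forwarders. For the last two metrics, the limit equals one exactly when $\lambda\le1$, so a computational phase transition occurs at the epidemic threshold. For $1/2\le\lambda\le2$, $p\le1/2$ and $\varepsilon\le\min\{p,1/8\}$, we also determine the optimal loss at fixed $\varepsilon$ up to absolute constants. It has order $q+\min\{\varepsilon^{1/3},\varepsilon/(1-\lambda)^2\}$. A single algorithm, which needs none of the parameters, attains all these bounds.

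**Keywords:** Influence maximization, passive viewers, approximation threshold, branching processes

## 1 Introduction

The *influence maximization problem* (IMP) of Kempe et al. [16] asks for $k$ seed nodes that maximize the expected size of an independent cascade. The greedy algorithm attains the ratio $1-1/e-\delta$ for every $\delta>0$, and this is optimal on general directed networks by a reduction from maximum coverage [10]. The same ratio can now be reached in almost linear time [21]. Khanna and Lucier [17] showed that it can be exceeded on undirected networks; see also Schoenebeck et al. [20].

Kahr et al. [15] added *passive viewers*, who see content without forwarding it. Besides the number of forwarders (`F`), they maximize the organic reach (`O`), the total impressions (`T`), and a multinomial logit patronage (`R`). They give exact methods and prove greedy guarantees with factor $1-1/e$ and an additive error.

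The epidemic threshold has been studied for other purposes. Lemonnier et al. [19] bound the *size* of a cascade on either side of it. Kolumbus and Solomon [18] examine where optimizing the seeds is needed in practice. We are not aware of work that determines the best approximation ratio as a function of the reproduction number.

### 1.1 Motivation for and novelties of our question

**Short cascades.** The instances of Kahr et al. [15] look very different from the usual hard instances, whose arcs have probability one. The viewing probability is 5%, three quarters of the measured forwarding probabilities are at most 0.3%, and the average expected forwarding degree is below one half. Their cascades are short, as also observed by Goel et al. [11]. This suggests asking how well the four metrics can be optimized when each arc is weak and each user triggers few forwards.

**Passive viewers.** Short cascades do not make the objective nearly additive. There may be arbitrarily many seeds, and passive audiences may be arbitrarily large and overlap heavily. In particular, the curvature can be arbitrarily close to one, so the bound of Sviridenko et al. [22] gives no uniform improvement.

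**Shared arcs.** Without forwarding, the reach is a concave coverage function. Dudycz et al. [8] and Barman et al. [6] obtained tight ratios for such functions. With forwarding, the cascades of different seeds share arcs. Moreover, a user who is reached very rarely can carry a large audience. We therefore have to control the overlap of cascades *conditionally on arbitrarily rare events*.

### 1.2 Scientific contribution and outline

Except in Corollary 2, seeds are chosen among influencers without incoming arcs. Our contributions are as follows:

- We determine the exact approximation threshold of all four metrics in the limit of small forwarding probabilities (Theorem 1). Passive viewing enters the formula like the external field in percolation theory [2].
- We determine the order of the optimal loss near the epidemic threshold at fixed $\varepsilon$ (Theorem 2). It shows the exponent $1/3$ of the critical window of random graphs.
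- We attain these bounds by rounding one concave program. Its ingredients, the exponential surrogate of Dughmi et al. [9] and pipage rounding [1, 7], are known. The main new tool is a moment inequality for cascades (Lemma 7). It resembles the tree-graph inequalities of Aizenman and Newman [3], but it is relative to the true connection probability and remains useful at and above criticality.
- For the model of [15] with unrestricted seeds and subcritical forwarding, we bring the factor $1-1/e$ for `O` and `R` close to one when $p$ and $k^2\varepsilon$ are small, with additive error $k$ (Corollary 2).

Section 2 defines the problem and states the thresholds. Section 3 gives the algorithm, Section 4 its worst-case bounds, and Section 5 the hardness results. Conclusions are drawn in Section 6, and all proofs are in Appendix A.

## 2 Problem definition

### 2.1 Cascade model and objective functions

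Let $G=(V,A)$ be a simple directed graph whose nodes are partitioned into *influencers* $I$ and *users* $U$. No arc enters $I$. This extends the source–target setting of Alon et al. [5] by cascades among the targets. Each arc $(i,j)$ has probabilities $0\le p^{\mathrm f}_{ij}\le p^{\mathrm v}_{ij}\le1$. Independently of the other arcs, it is *forwarding* with probability $p^{\mathrm f}_{ij}$, *viewing* with probability $p^{\mathrm v}_{ij}-p^{\mathrm f}_{ij}$, and absent otherwise. Forwarding and viewing arcs are *live*.

Given a seed set $S\subseteq I$, a node is *active* if it is reachable from $S$ along forwarding arcs. Let $\nu_j(S)$ be the number of live arcs from active nodes to $j$. The four metrics are

$$
\begin{aligned}
\sigma_{\mathtt F}(S)&=\sum_{j\in U}\mathbb P(j\text{ is active}), &
\sigma_{\mathtt T}(S)&=\sum_{j\in U}\mathbb E\,\nu_j(S),\\
\sigma_{\mathtt O}(S)&=\sum_{j\in U}\mathbb P(\nu_j(S)\ge1), &
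\sigma_{\mathtt R}(S)&=\sum_{j\in U}\mathbb E\,\frac{\nu_j(S)}{\nu_j(S)+r_j}.
\end{aligned}
$$

The resistance $r_j>0$ is the ratio $r_j/b_j$ of [15]. Throughout, resistances are bounded by a polynomial in $|V|$. We maximize $\sigma_{\mathtt M}(S)$ subject to $|S|\le k$, where $k\ge1$ is part of the input, and denote the optimal value by $\mathrm{OPT}$.

### 2.2 Approximation thresholds

Fix rational parameters $\lambda\ge0$, $\mu>0$ and $p,\varepsilon\in(0,1)$. We consider the instances in which

$$
p^{\mathrm f}_{ij}\le\varepsilon,\qquad p^{\mathrm v}_{ij}\le p,\qquad
\sum_j p^{\mathrm f}_{ij}\le\begin{cases}\lambda& i\in U,\\ \mu& i\in I.\end{cases}\tag{1}
$$

Thus $\lambda$ bounds the reproduction number of users, while influencers may have a larger bound $\mu$. Degrees are unrestricted. The *threshold* $\tau_{\mathtt M}$ is the supremum of the ratios that a randomized polynomial-time algorithm attains on these instances with probability at least $2/3$.

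Put $h=p$ for $\mathtt M\in\{\mathtt O,\mathtt R\}$ and $h=0$ for $\mathtt M\in\{\mathtt F,\mathtt T\}$. Let $q$ be the largest root in $[0,1]$ of the first equation below, and define $q_0$ and $\alpha$ by the others:

$$
1-q=(1-h)e^{-\lambda q},\qquad q_0=1-(1-h)e^{-\mu q},\qquad \alpha(x)=\frac{1-e^{-x}}{x},\quad\alpha(0)=1.\tag{2}
$$

If $\mu=\lambda$, then $q_0=q$. For $h=0$, $q$ is the survival probability of a Poisson branching process with mean $\lambda$.

**Theorem 1.** *Let $\mathtt M\in\{\mathtt F,\mathtt T,\mathtt O,\mathtt R\}$, and fix $\lambda,\mu,p$ and $\delta>0$. On the instances (1):*

*(a) for all sufficiently small $\varepsilon$, the ratio $\alpha(q_0)-\delta$ is attainable in randomized polynomial time;*

*(b) for every $\varepsilon$, attaining the ratio $\alpha(q_0)+\delta$ is NP-hard.*

*Hence $\lim_{\varepsilon\to0}\tau_{\mathtt M}=\alpha(q_0)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

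For `F` and `T`, the limit is one if and only if $\lambda\le1$, whatever the value of $\mu$. For all four metrics it exceeds $1-1/e$. Table 1 gives some values.

Table 1: Limiting thresholds for $\mu=\lambda$ and $p=5\%$.

| $\lambda$ | $\to0$ | 0.5 | 1 | 1.5 | 2 | $\to\infty$ |
|---|---|---|---|---|---|---|
| `F`, `T` | 1 | 1 | 1 | 0.758 | 0.689 | 0.632 |
| `O`, `R` | 0.975 | 0.955 | 0.869 | 0.741 | 0.684 | 0.632 |

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are absolute constants $c,C>0$ such that, for all four metrics and all $\mu=\lambda\in[1/2,2]$, $p\le1/2$ and $\varepsilon\le\min\{p,1/8\}$,*

$$
c\Lambda\le1-\tau_{\mathtt M}\le C\Lambda,\qquad\text{where}\quad \Lambda=q+\min\Big\{\varepsilon^{1/3},\frac{\varepsilon}{(1-\lambda)^2}\Big\}.
$$

At $\lambda=1$ the minimum is read as $\varepsilon^{1/3}$. For `F` and `T`, the optimal loss thus has order $\varepsilon/(1-\lambda)^2$ below the window $|\lambda-1|\le\varepsilon^{1/3}$, order $\varepsilon^{1/3}$ inside it, and order $\lambda-1$ above it.

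**Remark 1.** In [15], every node can be a seed, and seeds do not contribute to the objective. Theorem 1 is false in that model. With $p^{\mathrm f}\equiv0$, $p^{\mathrm v}\equiv p$ and $k=|V|$, variant `T` becomes the maximum directed cut problem, which is NP-hard to approximate beyond $12/13$ [13]. Any network can be brought into our form by adding, for each node, an influencer with the same outgoing arcs. A paid user may then also forward the content organically. Corollary 2 bounds the effect of this change.

### 2.3 Representation by target networks

A *target network* consists of influencers, users and a sink $t$. No arc enters an influencer or leaves $t$, and arcs are *open* independently. There are two kinds of arcs:

- *Ordinary arcs* form a simple digraph and may end in $t$. Each has probability at most $\varepsilon$. The probabilities of the ordinary arcs leaving a user sum to at most $\lambda$, and those leaving an influencer sum to at most $\mu$.
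- Each node other than $t$ may also have one *ghost arc* to $t$, of probability at most $h$.

Deleting nodes other than $t$ gives another target network. Let $f(S)$ be the probability that an open path leads from $S$ to $t$.

**Lemma 3.** *Each metric can be written as*

$$
\sigma_{\mathtt M}(S)=\sum_{i\in S}c_i+\sum_{v\in U}w_v\,\mathbb E f_v(S),
$$

*where $c_i\ge0$, $0\le w_v\le|V|$, and $f_v$ belongs to a target network. This network is explicit for `F`, `T` and `O`, and it is random and efficiently samplable for `R`.*

## 3 A concave formulation

We sample only the arcs that leave users. Given their states, let $Q_i$ be the conditional probability that influencer $i$ reaches $t$. Explicitly, $Q_i=1-\prod_a(1-\pi_a)$, where $a$ ranges over the arcs from $i$ to $t$ or to a user who reaches $t$, and $\pi_a$ is the probability of $a$. Arcs leaving different influencers are independent, so

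$$
f(S)=\mathbb E\Big[1-\prod_{i\in S}(1-Q_i)\Big].\tag{3}
$$

Write $Q_{vi}$ for these variables in the network of $f_v$. Our formulation is

$$
\max\Big\{H(\mathbf y):\mathbf y\in[0,1]^I,\ \sum_iy_i\le k\Big\},\qquad
H(\mathbf y)=\sum_ic_iy_i+\sum_vw_v\,\mathbb E\Big[1-e^{-\sum_iy_iQ_{vi}}\Big].\tag{4}
$$

The algorithm maximizes a sample average of the concave function $H$ and applies pipage rounding. Its quality depends on a quantity that involves only one influencer:

$$
\kappa=\sup\frac{\mathbb E[Q_i-1+e^{-Q_i}]}{\mathbb E Q_i}\le\frac1e .
$$

The supremum runs over all target networks with parameters $\lambda,\mu,h,\varepsilon$ and all their influencers with $\mathbb EQ_i>0$.

**Lemma 4.** *In every target network and for every seed set $S$, $\ \mathbb E[1-e^{-\sum_{i\in S}Q_i}]\ge(1-\kappa)f(S)$.*

**Theorem 5.** *For every $\delta>0$, the algorithm runs in time polynomial in the input size and $1/\delta$. With probability at least $2/3$, it returns a feasible set $S$ with $\sigma_{\mathtt M}(S)\ge(1-\kappa-\delta)\mathrm{OPT}$.*

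**Remark 2.** Leaving the first hop unsampled matters. Take one user who views each of $n$ influencers with probability $p=1/k$, with no forwarding. As $n\to\infty$, the linear relaxation of the scenario formulation of [15] for `O` has value tending to one, attained at $y_i=k/n$. The optimum is $1-(1-1/k)^k$. The gap thus tends to $1-1/e$ as $p\to0$, although the threshold tends to one.

## 4 Worst-case bounds

For a node $u\ne t$ of a target network, let $\mathcal E_D(u)$ be the event that $u$ starts an open path which either ends with a ghost arc, or has $D$ arcs and avoids $t$. Let $z_D$ be the supremum of $\mathbb P(\mathcal E_D(i))$ over all target networks and influencers $i$. Define

$$
g_\theta(x)=1-(1-h)(1-\varepsilon x)^{\theta/\varepsilon},\qquad x_0=1,\qquad x_{\ell+1}=g_\lambda(x_\ell).
$$

**Lemma 6.** *For all $D\ge1$, $\ z_D\le g_\mu(x_{D-1})$.*

Put $M_0=1$ and $M_\ell=\mu\lambda^{\ell-1}$ for $\ell\ge1$, and let

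$$
a_D=\sum_{\ell=1}^D\ell M_{\ell-1},\qquad b_D=\Big(\sum_{\ell=1}^DM_\ell\Big)\Big(\sum_{\ell=1}^DM_{\ell-1}\Big).
$$

**Lemma 7.** *For every influencer $i$ of a target network and all integers $m\ge2$ and $D\ge1$,*

$$
\mathbb EQ_i^m\le m\Big(z_D^{m-1}+(m-1)\varepsilon a_D+\tbinom{m-1}{2}\varepsilon b_D\Big)\,\mathbb EQ_i .
$$

The factor in front of $\mathbb EQ_i$ does not depend on the size of the network or on the distance from $i$ to $t$. The proof runs $m$ copies of $i$ and conditions on the path of the copy that reaches $t$ fastest. In $\ell$ steps, another copy can join this path only at one of its first $\ell$ nodes, since otherwise it would be faster.

**Proposition 8.** *(a) $\limsup_{\varepsilon\to0}\kappa\le1-\alpha(q_0)$.*

*(b) If $\mu=\lambda$, then $\kappa\le z_D+\varepsilon\sum_{\ell=1}^D\ell\lambda^{\ell-1}$ for every $D\ge1$.*

*(c) For the parameter range of Theorem 2, $\kappa\le C\Lambda$ with an absolute constant $C$.*

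Theorem 5 and Proposition 8 give the algorithmic parts of Theorems 1 and 2. Below the epidemic threshold the guarantee is explicit.

**Corollary 1.** *If $\mu=\lambda<1$, the algorithm attains the ratio $1-\frac{h}{1-\lambda}-\frac{\varepsilon}{(1-\lambda)^2}-\delta$.*

**Corollary 2.** *Consider `O` or `R` in the model of [15], where the graph is arbitrary, every node can be a seed, and seeds are not counted. Suppose that $p^{\mathrm f}_{ij}\le\varepsilon$, $p^{\mathrm v}_{ij}\le p$ and $\sum_jp^{\mathrm f}_{ij}\le\lambda<1$ everywhere. Then a randomized polynomial-time algorithm finds, with probability at least $2/3$, a feasible $S$ with*

$$
\sigma_{\mathtt M}(S)\ge\Big(1-\frac{p+k^2\varepsilon}{1-\lambda}-\frac{\varepsilon}{(1-\lambda)^2}-\delta\Big)\mathrm{OPT}-k .
$$

## 5 Hardness

The two terms of $\Lambda$ have different causes. The first comes from influencers whose private cascades are trees and whose final audiences overlap.

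**Proposition 9.** *For all parameters, all four metrics and every $\delta>0$, attaining the ratio $\alpha(q_0)+\delta$ on the instances (1) is NP-hard.*

The second comes from influencers who share nearly critical communities.

**Proposition 10.** *There is an absolute constant $c>0$ such that, for the parameter range of Theorem 2 and all four metrics, attaining the ratio $1-c\min\{\varepsilon^{1/3},\varepsilon/(1-\lambda)^2\}$ is NP-hard.*

Proposition 9 is Theorem 1(b). Since $1-\alpha(q)\ge q/3$, the two propositions together give the lower bound in Theorem 2.

## 6 Conclusions

When influencers have no incoming arcs and forwarding probabilities tend to zero, a branching process determines the approximability of all four metrics. Impressions and forwarders can be optimized almost exactly up to the epidemic threshold, and not beyond it unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For reach and patronage, passive viewing smooths this transition and leaves a loss even without forwarding.

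Our parameters are maxima, whereas the statistics quoted from [15] are averages and quartiles. Those instances therefore motivate the regime but need not belong to it. We have not tested formulation (4) computationally. The exact threshold at fixed $\varepsilon$ remains open.

## A Proofs

Paths are always simple. We use two inequalities for independent arcs [12, Chapter 2]. By *Harris's inequality*, two increasing or two decreasing functions are positively correlated, and an increasing and a decreasing function are negatively correlated. By the *BK inequality*, the probability that increasing events occur on pairwise disjoint sets of open arcs is at most the product of their probabilities. Numerical operations are carried out to polynomially many bits, and we omit the resulting rounding errors.

### Proof of Lemma 3

Unless stated otherwise, $c_i=0$, $w_v=1$, and the ordinary arcs are the arcs of $G$ with their forwarding probabilities.

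For `F`, delete the arcs leaving $v$ and put $t=v$.

For `T`, whether a node is active does not depend on its outgoing arcs. We can therefore use the networks of `F` with $c_i=\sum_jp^{\mathrm v}_{ij}$ and $w_v=\sum_jp^{\mathrm v}_{vj}$.

For `O`, the first impression of $v$ comes from a node that was activated without passing through $v$. Delete $v$, add a sink $t$, and give each in-neighbor $u$ of $v$ a ghost arc of probability $p^{\mathrm v}_{uv}$.

For `R`, let $X$ have density $r_v(1-x)^{r_v-1}$ on $[0,1]$. Then $\nu/(\nu+r_v)=\mathbb E[1-(1-X)^\nu]$. Given $X=x$, mark each arc into $v$ independently with probability $x$. The term of $v$ is then the probability that some marked live arc leads from an active node to $v$.

Keep $v$, add a sink $t$, and declare the ghost arc $(u,t)$ open if $(u,v)$ is live and marked. This has probability $xp^{\mathrm v}_{uv}\le p$. If the ghost arc is open, the state of $(u,v)$ is irrelevant for reaching $t$. If it is closed, $(u,v)$ is forwarding with conditional probability

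$$
p^{\mathrm f}_{uv}\,\frac{1-x}{1-xp^{\mathrm v}_{uv}}\le p^{\mathrm f}_{uv}.
$$

We may thus give $(u,v)$ this probability independently of the ghost arc, and obtain a target network. □

### Proof of Lemma 4

Let $S=\{1,\dots,s\}$, $\Pi_i=\prod_{j<i}(1-Q_j)$ and $\phi(x)=x-1+e^{-x}\ge0$. Telescoping gives

$$
\prod_{i\in S}e^{-Q_i}-\prod_{i\in S}(1-Q_i)=\sum_{i}\phi(Q_i)\,\Pi_i\prod_{j>i}e^{-Q_j}\le\sum_i\phi(Q_i)\,\Pi_i .
$$

Fix $i$, and let $K$ be the set of nodes reachable from $\{1,\dots,i-1\}$ by open paths. Then $\Pi_i$ is the probability of $t\notin K$ given the arcs that leave users. Hence

$$
\mathbb E[\phi(Q_i)\Pi_i]=\mathbb E[\phi(Q_i)\mathbf 1_{t\notin K}],\qquad \mathbb E[Q_i\Pi_i]=\mathbb E[Q_i\mathbf 1_{t\notin K}].
$$

Consider a possible value $K_0$ of $K$ with $t\notin K_0$. It does not contain $i$, since no arc enters $i$. The event $K=K_0$ depends only on arcs whose tails lie in $K_0$, and on this event no node of $K_0$ reaches $t$. Given $K=K_0$, the variable $Q_i$ therefore has the same law as in the target network with $K_0$ deleted.

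The definition of $\kappa$ now yields $\mathbb E[\phi(Q_i)\Pi_i]\le\kappa\,\mathbb E[Q_i\Pi_i]$. Summing over $i$ proves the claim, because $\sum_i\mathbb E[Q_i\Pi_i]=f(S)$ by (3). □

### Proof of Theorem 5

Let $S^*$ be optimal. Lemmas 3 and 4 give $H(\mathbf 1_{S^*})\ge(1-\kappa)\mathrm{OPT}$.

Let $p_*$ be the largest probability on an arc leaving an influencer, where we use $p^{\mathrm f}$ for `F` and $p^{\mathrm v}$ otherwise. If $p_*=0$, there is nothing to prove. Put $\rho=1+\max_jr_j$ for `R` and $\rho=1$ otherwise. Seeding the tail of that arc shows $\mathrm{OPT}\ge p_*/\rho$. Moreover, $Q_{vi}\le2|V|p_*$ always holds.

Draw $N$ independent samples of all the vectors $(Q_{vi})_{i\in I}$. Let $\hat H$ be the sample average of (4), and let $\hat\sigma$ be the sample average of $\sigma_{\mathtt M}$, written by means of Lemma 3 and (3). The random part of each sample lies in $[0,2|V|^4p_*]$. By Hoeffding's inequality and a union bound, $N=O(|V|^9\rho^2/\delta^2)$ samples ensure, with probability at least $2/3$, that

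$$
|\hat\sigma(S)-\sigma_{\mathtt M}(S)|\le\tfrac\delta3\mathrm{OPT}\quad\text{for all }S\subseteq I,\qquad
|\hat H(\mathbf 1_{S^*})-H(\mathbf 1_{S^*})|\le\tfrac\delta3\mathrm{OPT}.
$$

The function $\hat H/p_*$ is concave and has polynomially bounded gradient. So we can find in polynomial time a feasible $\hat{\mathbf y}$ that maximizes $\hat H$ up to the additive error $\delta p_*/(3\rho)$.

The function $\hat\sigma$ is monotone and submodular. Its multilinear extension is explicit and at least $\hat H$, since

$$
1-\prod_i(1-y_iQ_i)\ge1-e^{-\sum_iy_iQ_i}.
$$

Pipage rounding [1, 7] finds a feasible $S$ whose value $\hat\sigma(S)$ is at least the multilinear extension at $\hat{\mathbf y}$. Adding the three errors proves the theorem. □

### Proof of Lemma 6

We show by induction that $\mathbb P(\mathcal E_\ell(u))\le x_\ell$ for every user $u$ of every target network. The case $\ell=0$ is trivial.

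If $\mathcal E_{\ell+1}(u)$ occurs, then the ghost arc of $u$ is open, or $u$ has an open ordinary arc to a user $j$ for which $\mathcal E_\ell(j)$ occurs with $u$ deleted. Call the latter event $\mathcal E'_j$. The events $\mathcal E'_j$ are increasing and independent of the arcs leaving $u$. Harris's inequality gives

$$
1-\mathbb P(\mathcal E_{\ell+1}(u))\ge(1-h)\,\mathbb E\prod_j(1-\pi_{uj}\mathbf 1_{\mathcal E'_j})\ge(1-h)\prod_j(1-\pi_{uj}x_\ell).
$$

Since $1-\pi x\ge(1-\varepsilon x)^{\pi/\varepsilon}$ for $0\le\pi\le\varepsilon$, the right-hand side is at least $1-g_\lambda(x_\ell)$. For an influencer, the same step applies with $\mu$ in place of $\lambda$. □

### Proof of Lemma 7

We first record two counting bounds. The expected number of open paths of $\ell$ ordinary arcs from an influencer is at most $M_\ell$. For $\ell\ge1$, the expected number of those ending at a prescribed node is at most $\varepsilon M_{\ell-1}$.

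Replace $i$ by $m$ copies $i_1,\dots,i_m$ with independent outgoing arcs. Let $d_j$ be the length of a shortest open path from $i_j$ to $t$. By conditional independence and symmetry,

$$
\mathbb EQ_i^m=\mathbb P(d_j<\infty\text{ for all }j)\le m\,\mathbb P(d_1\le d_j<\infty\text{ for all }j).\tag{5}
$$

Order all paths from $i_1$ to $t$ by length, breaking ties in a fixed way, and let $\Gamma$ be the first open one. Fix a path $\gamma$ with nodes $\gamma_0=i_1,\gamma_1,\dots,\gamma_L=t$, and put $W=\{\gamma_0,\dots,\gamma_{L-1}\}$. For $j\ge2$, define two events:

- $\mathcal A_j$: for some $1\le s\le\ell\le D$, an open path of $\ell$ ordinary arcs leads from $i_j$ to $\gamma_s$ and has no other node on $\gamma$.
- $\mathcal B_j$: the event $\mathcal E_D(i_j)$ occurs in the network with $W$ deleted.

*Step 1: if $\Gamma=\gamma$ and $L\le d_j<\infty$, then $\mathcal A_j\cup\mathcal B_j$ occurs.* Follow an open path from $i_j$ to $t$ until it first meets $\gamma$, say at $\gamma_s$ after $\ell$ arcs. Continuing along $\gamma$ shows that $\ell+L-s\ge d_j\ge L$, so $s\le\ell$. If $\ell>D$, or if the last of these arcs is a ghost arc, then $\mathcal B_j$ occurs. Otherwise $\mathcal A_j$ occurs.

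*Step 2: removing the conditioning.* The event $\mathcal C=\bigcap_{j\ge2}(\mathcal A_j\cup\mathcal B_j)$ is increasing and does not depend on the arcs of $\gamma$. Given that $\gamma$ is open, $\Gamma=\gamma$ is a decreasing event of the remaining arcs. Harris's inequality gives

$$
\mathbb P(\Gamma=\gamma,\ \mathcal C)\le\mathbb P(\Gamma=\gamma)\,\mathbb P(\mathcal C).\tag{6}
$$

*Step 3: bounding $\mathbb P(\mathcal C)$.* For each $\ell$ there are at most $\ell$ choices of $s$, so $\mathbb P(\mathcal A_j)\le\varepsilon a_D$.

Each $\mathcal B_j$ that occurs has a witnessing path of at most $D$ arcs. If these paths have no users in common, the events occur on disjoint sets of arcs. By the BK inequality, this has probability at most $z_D^{m-1}$.

Otherwise, two of the copies reach a common user along open ordinary paths of at most $D$ arcs. Stop the second path where it first meets the first path, and cut the first path there. The resulting paths are arc-disjoint and have a common endpoint. Summing over the first path and then applying the second counting bound, this has probability at most $\varepsilon b_D$ for each pair of copies. Therefore

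$$
\mathbb P(\mathcal C)\le z_D^{m-1}+(m-1)\varepsilon a_D+\tbinom{m-1}2\varepsilon b_D .
$$

Finally, sum (6) over $\gamma$, use $\sum_\gamma\mathbb P(\Gamma=\gamma)=\mathbb EQ_i$, and insert the result in (5). □

### Proof of Proposition 8

(a) Fix $q_0<q'<\bar q$. As $\varepsilon\to0$, $g_\theta(x)$ tends to $1-(1-h)e^{-\theta x}$ uniformly on $[0,1]$. For $\theta=\lambda$, the iterates of the limiting map started at one decrease to $q$. By Lemma 6, there is thus a $D$ such that $z_D\le q'$ for all sufficiently small $\varepsilon$.

Since $\alpha$ is decreasing, the cases $x\le\bar q$ and $x>\bar q$ show that

$$
x-1+e^{-x}=(1-\alpha(x))\,x\le(1-\alpha(\bar q))\,x+x^m/\bar q^{\,m-1}.
$$

Lemma 7 gives $\limsup_{\varepsilon\to0}\kappa\le1-\alpha(\bar q)+m(q'/\bar q)^{m-1}$. Let $m\to\infty$ and then $\bar q\downarrow q_0$.

(b) Use $x-1+e^{-x}\le x^2/2$ and Lemma 7 with $m=2$.

(c) Write $g=g_\lambda$, and let $x^*<1$ be its largest fixed point in $[0,1]$. We first show that $x^*\le2q$. Put $\eta=-\ln(1-h)$ and $\Delta(x)=-\ln(1-x)-x$. The power series of $\Delta$ gives $\Delta(\theta x)\le\theta^2\Delta(x)$ for $0\le\theta\le1$. The fixed point equation therefore implies

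$$
(1-\lambda\varepsilon)\,\Delta(x^*)\le\eta+(\lambda-1)x^* .
$$

As $\lambda\varepsilon\le1/2$, the number $y=x^*/2$ satisfies $\Delta(y)\le\Delta(x^*)/4\le\eta+(\lambda-1)y$. Equivalently,

$$
y\le1-(1-h)e^{-\lambda y}.\tag{7}
$$

By continuity, every $y\in[0,1]$ that satisfies (7) is at most $q$. Hence $x^*\le2q$.

Next, $g'(x^*)\le1$. On the given parameter range,

$$
g''(x)=-(1-h)\lambda(\lambda-\varepsilon)(1-\varepsilon x)^{\lambda/\varepsilon-2}\le-2c_1
$$

for an absolute constant $c_1>0$. The errors $e_\ell=x_\ell-x^*\ge0$ thus satisfy $e_{\ell+1}\le e_\ell-c_1e_\ell^2$, which gives $e_D\le1/(c_1D)$. By (b) and Lemma 6,

$$
\kappa\le2q+\frac1{c_1D}+\varepsilon\sum_{\ell=1}^D\ell\lambda^{\ell-1}.
$$

If $\lambda\le1-\varepsilon^{1/3}$, let $D\to\infty$ to obtain $\kappa\le2q+\varepsilon/(1-\lambda)^2\le2\Lambda$.

Otherwise, put $s=\max\{\varepsilon^{1/3},\lambda-1\}\le1$ and $D=\lfloor1/s\rfloor$. Then $\lambda^{\ell-1}\le e$ for $\ell\le D$, so $\kappa\le2q+O(s+\varepsilon/s^2)=2q+O(s)$. If $s=\varepsilon^{1/3}$, then $|\lambda-1|\le\varepsilon^{1/3}$ and $s\le\Lambda$. If $s=\lambda-1$, then $y=1-1/\lambda$ satisfies (7), so $s\le2q\le2\Lambda$. □

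### Proof of Corollary 1

Counting paths gives $z_D\le h/(1-\lambda)+\lambda^D$. Let $D\to\infty$ in Proposition 8(b) and apply Theorem 5. □

### Proof of Corollary 2

Form $G^+$ by adding, for each $i\in V$, an influencer $i^+$ with the same outgoing arcs as $i$. Let $\sigma^+(S)$ be the value of the seed set $\{i^+:i\in S\}$ in $G^+$. With $\beta=k^2\varepsilon/(1-\lambda)$, we claim that for $|S|\le k$,

$$
\sigma_{\mathtt M}(S)\le\sigma^+(S)\le(1+\beta)\,\sigma_{\mathtt M}(S)+k.\tag{8}
$$

Run the cascade in $G^+$ in two phases. In the first phase, the users in $S$ are not allowed to forward. On $V\setminus S$ this phase has the law of the cascade from $S$ in $G$, which proves the left inequality.

In the first phase, at most $k/(1-\lambda)$ nodes forward in expectation. Each of them has a forwarding arc into $S$ with probability at most $k\varepsilon$. So a second phase, started by the activated users in $S$, is needed with probability at most $\beta$.

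The second phase uses only unexamined arcs. Its impressions on $V\setminus S$ are therefore stochastically dominated by those of a fresh cascade from $S$ in $G$. Both metrics are nondecreasing and subadditive in each user's impressions, so this phase adds at most $\beta\sigma_{\mathtt M}(S)$ in expectation. The users in $S$ add at most $k$. This proves (8).

Now apply Corollary 1 to $G^+$ and use (8). □

### Proof of Proposition 9

Assume $q_0>0$, since otherwise there is nothing to prove. Given sets $E_i\subseteq E$ for $i\in I$, not all empty, define

$$
\Phi_x(S)=\sum_{e\in E}\Big(1-(1-x)^{|\{i\in S:\,e\in E_i\}|}\Big).
$$

Barman et al. [6, Theorem 4 and Proposition B.2] proved the following. For fixed rational $x\in(0,1)$ and $\delta>0$, it is NP-hard to maximize $\Phi_x(S)$ subject to $|S|\le k$ within the ratio $\alpha(x)+\delta$.

For every small $\delta>0$, we construct in polynomial time an instance satisfying (1) such that, for all feasible $S$,

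$$
N\Phi_{x'}(S)\le\sigma_{\mathtt M}(S)\le N\Phi_{x'}(S)+\delta Nx',\qquad|x'-q_0|\le\delta q_0.\tag{9}
$$

This suffices for the following reason. The maximum of $\Phi_{x'}$ is at least $x'$. Moreover, $\Phi_x$ is nondecreasing in $x$, while $\Phi_x/x$ is nonincreasing. So (9) transfers approximation ratios, with a loss $O(\delta)$, to $\Phi_x$ for a fixed rational $x$ within $\delta q_0$ of $q_0$.

In both constructions, each influencer $i$ is the root of a private complete $d$-ary tree of depth $D$, directed away from the root. Arcs leaving the root have $p^{\mathrm f}=p^{\mathrm v}=\mu/d$, and the other tree arcs have $p^{\mathrm f}=p^{\mathrm v}=\lambda/d$. The constant $d\ge2$ is large enough that both values are at most $\min\{\varepsilon,p\}$.

**Variants `O` and `R`.** Create $N$ users for each element $e$. Join every node of the tree of $i$ to each user of each $e\in E_i$ by an arc with $p^{\mathrm f}=0$ and $p^{\mathrm v}=p$. A seed $i$ with $e\in E_i$ reaches a given user of $e$, independently of the other seeds, with probability

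$$
x'=1-(1-p)(1-\mu u_{D-1}/d)^d,\qquad u_0=p,\quad u_{\ell+1}=1-(1-p)(1-\lambda u_\ell/d)^d .
$$

Since $p>0$, concavity shows that $q$ is the only root of (2) in $[0,1]$. Letting first $d\to\infty$ and then $D\to\infty$ therefore gives $x'\to q_0$. Fix sufficiently large constants $D$ and $d$. The tree nodes contribute at most $kd^{D+1}$, so (9) holds for `O` with $N=O(k)$.

If all resistances equal $r$, then

$$
\sigma_{\mathtt O}/(1+r)\le\sigma_{\mathtt R}\le\sigma_{\mathtt O}.\tag{10}
$$

A small constant $r$ thus transfers the hardness to `R`.

**Variants `F` and `T`.** Here $q_0>0$ means $\lambda>1$. Let $Z_D$ be the number of active leaves in the tree of a seed. This is generation $D$ of a branching process, whose survival probability $q_d$ tends to $q_0$ as $d\to\infty$. Fix $d$ so that $|q_d-q_0|\le\delta q_0/2$. The offspring is bounded, so $Z_D/\lambda^D$ converges almost surely to a limit that is positive almost surely on survival [14, Chapter 3].

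Create one *gate* user for each element. Join every leaf of the tree of $i$ to the gate of each $e\in E_i$ by an arc with

$$
p^{\mathrm f}=p^{\mathrm v}=\pi:=\min\{\varepsilon,p,\lambda/|E|\}.
$$

For a large constant $B$, let $D$ be the least integer with $\pi\lambda^D\ge B$. A seed $i$ with $e\in E_i$ activates the gate of $e$, independently of the other seeds, with probability $x'=1-\mathbb E(1-\pi)^{Z_D}$. We have

$$
\mathbb E\big[1-e^{-BZ_D/\lambda^D}\big]\le x'\le\mathbb P(Z_D>0).
$$

Since $D\ge\log_\lambda B$, both bounds tend to $q_d$ as $B\to\infty$, uniformly in $|E|$. Fix $B$ so that $|x'-q_0|\le\delta q_0$.

Finally, make each gate the root of another complete $d$-ary tree, of depth $D'$, with $p^{\mathrm f}=p^{\mathrm v}=\lambda/d$. The tree of an active gate yields $N=\sum_{\ell=0}^{D'}\lambda^\ell$ forwarders, or $N=\sum_{\ell=1}^{D'}\lambda^\ell$ impressions, in expectation. All other contributions total at most $kd^{D+1}(|E|+1)$. As $\lambda>1$ and $D=O(\log(2|E|))$, a depth $D'=O(\log(2k|E|))$ gives (9). The instance has polynomial size and satisfies (1). □

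### Proof of Proposition 10

Put $n=\lceil1/\varepsilon\rceil\ge8$ and $s_0=\max\{1-\lambda,n^{-1/3}\}\le1/2$. Choose a rational $s$ with $s_0\le s\le\min\{2s_0,1/2\}$, and put $\pi=(1-s)/n$. It suffices to prove that a loss of $c/(ns^2)$ is NP-hard to attain.

There is an absolute constant $c_0>0$ such that it is NP-hard to approximate the maximum independent set of a cubic graph within $1-c_0$ [4]. Given a cubic graph, let its vertices be the influencers. For each edge, create a *community* of $n$ users who form a complete digraph with $p^{\mathrm f}=p^{\mathrm v}=\pi$. Join both endpoints of the edge to all these users by arcs with $p^{\mathrm f}=p^{\mathrm v}=\pi/3$. The forwarding probabilities leaving any node sum to at most $1-s\le\lambda$, and $\pi\le\varepsilon\le p$. So (1) holds.

**The value of a community.** A cascade in a community needs to test each pair of users at most once. It therefore has the same law as in the undirected random graph $G(n,\pi)$. One seed activates a component $K$ of this graph with probability $P_K=1-(1-\pi/3)^{|K|}$, and $\pi|K|/4\le P_K\le\pi|K|/3$. Put

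$$
a=\mathbb E\sum_K|K|P_K,\qquad b=\mathbb E\sum_K|K|P_K^2\le a.
$$

A community yields $a$ forwarders in expectation with one seed, and $2a-b$ with two. If $\operatorname{e}(S)$ counts the edges inside $S$, then

$$
\sigma_{\mathtt F}(S)=3a|S|-b\operatorname{e}(S).\tag{11}
$$

**A lower bound on $b/a$.** Let $Y$ be the size of the component of a fixed user. The bounds on $P_K$ give

$$
\frac ba\ge\frac{3\pi}{16}\cdot\frac{\mathbb EY^2}{\mathbb EY},
$$

and counting paths gives $\mathbb EY\le1/s$.

Let $J=\lfloor s^{-2}\rfloor$. Then $J\le ns$, because $ns^3\ge1$. Until $J$ users have been found, every step of the exploration has at least $n-J$ candidates. Hence $\mathbb P(Y\ge J)\ge\mathbb P(Y'\ge J)$, where $Y'$ is the total progeny of a branching process with $\mathrm{Bin}(n-J,\pi)$ offspring [14, Chapter 4]. The offspring mean lies in $[(1-s)^2,1]$. The total progeny formula [14, Chapter 3] states that

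$$
\mathbb P(Y'=j)=\frac1j\,\mathbb P\big(\mathrm{Bin}(j(n-J),\pi)=j-1\big).
$$

For $J\le j\le2J$, this binomial variable has mean in $[j/4,j]$, and its mean is within $3\sqrt j$ of $j-1$. Also $\pi\le1/8$. Stirling's formula therefore gives $\mathbb P(Y'=j)=\Omega(j^{-3/2})$ with an absolute constant. Summing over $j$ gives $\mathbb P(Y\ge J)=\Omega(s)$, and so $\mathbb EY^2=\Omega(s^{-3})$. Since $\pi\ge1/(2n)$,

$$
b/a=\Omega\big(1/(ns^2)\big).\tag{12}
$$

**The reduction.** Try every value of $k$, and consider the run in which $k$ is the independence number. Then $\mathrm{OPT}=3ak$ by (11). A solution $S$ with ratio $1-\zeta$ satisfies

$$
b\,\big(k-|S|+\operatorname{e}(S)\big)\le3a(k-|S|)+b\operatorname{e}(S)\le3a\zeta k.
$$

Removing one endpoint of each edge inside $S$ leaves an independent set of size at least $(1-3\zeta a/b)k$. The ratio $1-c_0b/(3a)$ is thus NP-hard to attain, and (12) proves the claim for `F`.

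In these instances $\sigma_{\mathtt O}=\sigma_{\mathtt F}$, and (10) covers `R`. For `T`,

$$
\sigma_{\mathtt T}(S)=(n-1)\pi\,\sigma_{\mathtt F}(S)+(1-s)|S|=(n-1)\pi\,\big(3a'|S|-b\operatorname{e}(S)\big),
$$

where $a'=a+(1-s)/(3(n-1)\pi)$. Since $a\ge(1-s)/3$ and $(n-1)\pi\ge7/16$, we have $a\le a'\le4a$. The same reduction applies with $a'$ in place of $a$. □
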